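# On the Cost of Larger-Than-Memory Subset Selection With General Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-factor algorithms for selecting $k$ out of $n$ points under a general monotone submodular objective keep $\Omega(k)$ points on some machine. We determine what it costs to have less memory. In our model the objective is a value oracle. A machine has $s$ words of memory and a read-only random tape, and it streams its queries and its output, so both may be larger than its memory. For every fixed $\varepsilon>0$, every ratio $\alpha\le 1-1/e-\varepsilon$, and $\log^2 n\le s\le \alpha k$, the optimal number of queries is

$$
(\alpha k/s)^{\Theta(d)},\qquad d=\frac{\ell}{\log(\ell/\alpha)},\quad \ell=\log\frac{4n}{k},
$$

up to a polynomial factor in $n$. The upper bound uses a single machine. The lower bound is unconditional, and it applies to the work of one machine in one round of any MapReduce algorithm, however many machines and rounds are used. For a constant ratio below $1-1/e$ and $n^\delta\le k\le n^{1-\delta}$, polynomially many queries suffice if and only if $s\ge k/\mathrm{polylog}(n)$. In the same regime, $n^{\Theta(\log n/\log\log n)}$ queries are necessary and sufficient for every memory size between $\log^2 n$ and $k^{1-\delta}$.

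## 1 Introduction

When a training set is selected from billions of candidates, the selected subset can itself be too large for one machine. Böther et al. (2025) observed that distributed algorithms for submodular maximization do not cover this case: they spread the ground set over a cluster, but assemble the solution in one place. Their response was to restrict the objective to pairwise functions, which can be evaluated by distributed joins.

This leaves a basic question open. Is a machine that holds the subset an artifact of known algorithms, or does submodular maximization require one?

The question is only interesting if a machine can evaluate sets that it cannot store. We therefore let a machine write a query one point at a time and then receive its value. Such a machine can replace storage by recomputation. Whenever it needs its partial solution, it derives that solution again from earlier decisions. We determine the optimal cost of doing so, and show that no other strategy is substantially better.

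Our contributions are as follows. All of them are in the value oracle model of Section 3.

- **An algorithm that never stores the subset.** For $\alpha\le 1-1/e-\varepsilon$ and $\log^2n\le s\le\alpha k$, one machine with $s$ words and a random tape computes an $\alpha$-approximation in $n^{O_\varepsilon(1)}(\alpha k/s)^{O_\varepsilon(d)}$ steps.
- **A matching lower bound.** Every $\alpha$-approximation needs a budget of at least $n^{-1}(\alpha k/s)^{d/20}$ queries per machine and round. This holds with unlimited machines, rounds and external storage. For $n^\delta\le k\le n^{1-\delta}$, machines with $k^{1-\delta}$ words and polynomial budgets can guarantee only an $n^{-\Omega(1)}$ fraction of the optimum.
- **Two refinements.** If $k^{1+\delta}\le n\le k^{O(1)}$ and a machine writes at most $k^{1-\delta}$ queries at a time, a constant ratio with polynomially many queries needs $\Omega(k\log n)$ bits, as much as the greedy algorithm uses. On the algorithmic side, ratio $1-1/e-\varepsilon$ is attainable without a random tape in $O_\varepsilon(\log^2n)$ words and $n^{O_\varepsilon(\ell/\log\ell)}$ steps.

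## 2 Prior Work

**Submodular subset selection.** The greedy algorithm has ratio $1-1/e$ (Nemhauser et al., 1978), which is optimal for polynomially many queries (Nemhauser and Wolsey, 1978). It stores its $k$ chosen points.

**Distributed algorithms.** MapReduce algorithms include those of Kumar et al. (2015), Mirzasoleiman et al. (2016), Barbosa et al. (2016), and Liu and Vondrák (2019). Lucic et al. (2016) treat machines of fixed capacity. All of them need a machine with $\Omega(k)$ memory. Böther et al. (2025) avoid this for pairwise objectives. They prove a ratio no better than $1/2$ for their bounding step followed by centralized greedy, and evaluate the fully distributed method empirically.

**Adaptivity.** Ratio $1-1/e-\varepsilon$ is attainable in logarithmically many rounds of parallel queries (Balkanski et al., 2019; Chen et al., 2021). Balkanski and Singer (2018) show that $\Omega(\log n/\log\log n)$ rounds are needed, and Li et al. (2020) give stronger bounds as $\varepsilon\to0$. This is the work closest to ours, and our hard instance is a variant of the layered instance of Balkanski and Singer. Round lower bounds do not themselves give superpolynomial query bounds, and naively replaying a parallel algorithm costs a factor $\mathrm{poly}(n)$ per round. We show that the right cost per level is governed by $\alpha k/s$.

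**Memory lower bounds.** Streaming lower bounds for submodular maximization, such as those of Feldman et al. (2020) and the recent preprint arXiv:2612.11684, rely on a single pass over the points. Our machines may access any point at any time. Memory–query trade-offs of this unrestricted kind are known in convex optimization (Marsden et al., 2022; Blanchard, 2024).

**Techniques we build on.** Our lower bound cuts a computation into segments (Borodin and Cook, 1982) and replays each segment from a short hint (cf. Dwork et al., 2005). Stacking levels so that recomputation costs multiply appears in pebbling (Lengauer and Tarjan, 1982) and in Blanchard (2024). Our algorithm combines threshold sampling (Kumar et al., 2015; Balkanski et al., 2019) with the reweighting of Clarkson (1995), using a large multiplier as in Assadi et al. (2019). Its analysis uses the leave-one-out argument of Gärtner and Welzl (2001).

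**Limitations of prior methods.** To our knowledge, no constant-factor algorithm for general objectives was known to run in polynomial time with $o(k)$ words. Nor was any memory bound known to force superpolynomially many queries when access to the points is unrestricted and queries may be streamed. Table 1 summarizes the change.

*Table 1: Ratio $1-1/e-\varepsilon$ for general objectives, with $n^\delta\le k\le n^{1-\delta}$.*

| work | words on the largest machine | queries |
|---|---|---|
| Nemhauser et al. (1978) | $O(k)$ | $O(nk)$ |
| Barbosa et al. (2016) | $\Omega(k)$ | polynomial |
| this paper | $k/\log^c n$, any constant $c$ | polynomial |
| this paper | $k/\log^{\omega(1)} n$ | necessarily superpolynomial |
| this paper | from $\log^2n$ to $k^{1-\delta}$ | $n^{\Theta(\log n/\log\log n)}$, tight |

## 3 Memory-Bounded Subset Selection

Let $V=\{1,\dots,n\}$ and write $f(v\mid A)=f(A\cup\{v\})-f(A)$. Logarithms are in base 2. A word has $\omega=\lceil c_0\log n\rceil$ bits for a fixed constant $c_0\ge3$. For a vector $y$, we write $y(A)=\sum_{v\in A}y(v)$.

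**Definition 3.1 (Objective).** An objective is an integer-valued function $f$ on subsets of $V$, whose values fit in a word, such that $f(\emptyset)=0$ and $f(v\mid A)\ge f(v\mid B)\ge0$ for all $A\subseteq B$ and all $v$. That is, $f$ is monotone and submodular.

Let $S^*$ maximize $f$ among sets of size at most $k$, and let $\mathrm{OPT}=f(S^*)$. An algorithm is an *$\alpha$-approximation* if, for every objective, its output $S$ always has $|S|\le k$ and $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$.

**Definition 3.2 (Worker).** A worker has a state of $M$ bits, $q$ *query registers*, and a read-only random tape that is independent of $f$. A register holds a subset of $V$ of any size and cannot be read. In one step the worker may compute, emit a word to a write-only output, append a point to a register, or *query* a register. A query returns the value of $f$ on the register's contents and empties the register. A worker has *memory $s$* if $M=s\omega$ and $q=s$.

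Write-only query tapes are the usual way to give an oracle to a space-bounded machine (cf. Wilson, 1988). We allow writes to different registers to be interleaved arbitrarily. Emptying a register is essential, since otherwise the oracle would store the greedy solution for us.

In lower bounds, the worker's next action and state are arbitrary functions of its state, the tape, and the answer just received. In upper bounds, the worker is an ordinary word RAM.

**Definition 3.3 (Distributed algorithm).** A *task* is a run of the worker that starts in some state with empty registers. A distributed algorithm has a coordinator with unlimited storage and computing power. The coordinator adaptively launches any finite number of tasks, choosing their starting states and reading their outputs, and finally outputs a set. It may also make $g$ *global queries*, each evaluating $f$ on one arbitrary set. All parties share the random tape. For memory $s$ we allow $g=s$.

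This includes MapReduce with $s$ words per machine, because one round of one machine is a task. Global queries model scoring a subset that is stored across the cluster.

Let $T^*(n,k,s,\alpha)$ be the least integer $T\ge1$ for which some distributed $\alpha$-approximation with memory $s$ makes at most $T$ queries in every task. Throughout,

$$
\ell=\log\frac{4n}{k},\qquad d=\frac{\ell}{\log(\ell/\alpha)},\qquad \rho=\frac{\alpha k}{s}.
$$

Since $2\le\ell\le 2+\log n$, we have $d\le\ell$, and $d\le 2\log n/\log\log n$ for large $n$. We assume $s\le\alpha k$. For $\alpha\le1-1/e$, greedy stopped early already achieves ratio $\alpha$ with $O(\lceil\alpha k\rceil)$ words.

**Scaling challenges.** If a worker forgets a set, it must regenerate the set for every batch of queries that mentions it. Regeneration needs earlier sets, which were also forgotten. A good algorithm therefore needs both a short chain of dependencies and a cheap way to regenerate each set from its predecessors.

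## 4 Larger-Than-Memory Submodular Subset Selection

We first describe the selection rule as if memory were unlimited (Section 4.1). We then describe the hard instances (Section 4.2) and state the resulting trade-off (Section 4.3). Section 5 runs the selection rule in small memory.

### 4.1 Reweighted Sampling

Fix $\varepsilon\in(0,1/2)$. Let $\alpha\le1-1/e-\varepsilon$ and $\alpha k\ge\log^2n$, and let $n$ be large in terms of $\varepsilon$. Set

$$
\eta=\frac1{\lceil4/\varepsilon\rceil},\quad \mu=\frac{\eta k}{2},\quad \kappa=\min\{4\alpha,1-\eta\}\,k,\quad C=\Big\lceil\frac\ell\alpha\Big\rceil,\quad r=\Big\lceil\frac{150(d+1)}{\eta^2}\Big\rceil .
$$

The random tape supplies independent numbers $\xi_j(v)$, uniform on the multiples of $2^{-\omega}$ in $[0,1)$. For $y\ge0$,

$$
\min\{1,y\}\le\Pr[\xi_j(v)<y]\le y+n^{-3}.\tag{1}
$$

Each phase draws a weighted sample. It keeps the useful points that were sampled and increases the weights of the useful points that were missed.

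**Algorithm 1: one trial with target value $\lambda>0$.**

1. Set $S_0=\emptyset$, $z_0=0$, and $w_0(v)=1$ for all $v$.
2. For $j=0,\dots,r-1$:
   - Set $\tau_j=(\lambda-f(S_j))/k$, $\;W_j=w_j(V)$, and $y_j(v)=\mu\, w_j(v)/W_j$.
   - Set $R_j=\{v:\xi_j(v)<y_j(v)\}$ and $U_j=S_j\cup R_j$.
   - Set $G_j=\{v\in R_j\setminus S_j: f(v\mid U_j\setminus\{v\})\ge\tau_j\}$.
   - Set $B_j=\{v\notin U_j: f(v\mid U_j)\ge\tau_j\}$.
   - If $f(U_j)-f(S_j)\ge\eta\lambda$, call the phase *rich* and set $A_j=R_j$. Otherwise set $A_j=G_j$.
   - Set $S_{j+1}=S_j\cup A_j$ and $z_{j+1}=z_j+|A_j|$.
   - Set $w_{j+1}(v)=Cw_j(v)$ for $v\in B_j$, and $w_{j+1}(v)=w_j(v)$ otherwise.
   - If $z_{j+1}\ge\kappa$ or $f(S_{j+1})\ge\lambda$, **return** $S_{j+1}$.
3. **Fail.**

The sample $R_j$ is cheap to regenerate because early weights already rule out most points. For $i\le j$, define the *candidates*

$$
P_{i,j}=\{v:\xi_j(v)<C^{\,j-i}y_i(v)\}.
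$$

Since $y_{i+1}\le Cy_i$, we have $P_{0,j}\supseteq P_{1,j}\supseteq\dots\supseteq P_{j,j}=R_j$. Call a trial *regular* if $|P_{i,j}|\le2\mu C^{\,j-i}$ for every executed phase $j$ and every $i\le j$.

**Lemma 4.1.**

1. A trial is regular with probability at least $1-n^{-3}$.
2. If a regular trial returns $S$, then $|S|\le k$ and $f(S)\ge(1-e^{-\kappa/k})\lambda$.
3. If $\lambda\le(1-2\eta)\mathrm{OPT}$, the trial returns with probability at least $\kappa/(2k)$.

The proof is in Appendix A.

### 4.2 Layered Instances

Now let $\alpha\in(0,1]$ be arbitrary. Choose an integer $D\ge2$ and a number $p\in(0,1)$, and put

$$
h=\Big\lceil\frac4\alpha\Big\rceil,\qquad t=\Big\lfloor\frac{k}{h(D+1)}\Big\rfloor .
$$

Draw $V=L_0\supseteq L_1\supseteq\dots\supseteq L_D$ by keeping each point of $L_j$ in $L_{j+1}$ independently with probability $p$. For $0\le j\le D$, define

$$
f_j(Q)=\min\Big\{hk,\;\; |Q|+h\,|Q\cap L_j|+h\sum_{i<j}\min\big\{t,\,|Q\cap(L_i\setminus L_{i+1})|\big\}\Big\}.
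$$

The objective is $f=f_D$. It is monotone and submodular, because sums and truncations preserve these properties. The function $f_j$ depends only on $L_0,\dots,L_j$.

**Definition 4.2 (Deep query).** A set $Q$ is *$j$-deep* if $|Q|<hk$ and $|Q\cap L_j|>t$.

If $|Q|\ge hk$, all the functions $f_j$ equal $hk$ on $Q$. If $|Q\cap L_j|\le t$, none of the inner truncations with $i\ge j$ has any effect. Hence

$$
f(Q)=f_j(Q)\quad\text{whenever }Q\text{ is not }j\text{-deep}.\tag{2}
$$

Only $j$-deep queries reveal anything about $L_{j+1}$, and a worker cannot remember enough of what they reveal. We show that it must pay for every $q$ queries at depth $j+1$ with $m\gg q$ new queries at depth $j$.

**Lemma 4.3.** Suppose $t\ge1$ and $np^D\ge2k$. Let $T,q\ge1$ and $m\ge\max\{q,g\}$ be integers, and put $\pi=(ephk/t)^t$ and $\Lambda=2Thk$. Suppose that

$$
T<(m/q)^{D-1}\qquad\text{and}\qquad e^{-k/4}+D\,2^M\Lambda^{2m+1}\pi<\alpha/2.\tag{3}
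$$

Then every distributed algorithm with $M$-bit states, $q$ registers, $g$ global queries and at most $T$ queries per task has $\mathbb Ef(S)<\alpha\,\mathrm{OPT}$ on some layered instance.

The proof is in Appendix B.

### 4.3 Theoretical Analysis of the Trade-off

**Theorem 4.4.**

(a) For all sufficiently large $n$ and all $k\le n$, $\alpha\in(0,1]$ and $1\le s\le\alpha k$,
$$T^*(n,k,s,\alpha)\ \ge\ n^{-1}(\alpha k/s)^{d/20}.$$

(b) Fix $\varepsilon\in(0,1/2)$. For all sufficiently large $n$ and all $k\le n$, $\alpha\le1-1/e-\varepsilon$ and $\log^2n\le s\le\alpha k$, a single task with memory $s$ emits an $\alpha$-approximation within
$$n^{O_\varepsilon(1)}(\alpha k/s)^{O_\varepsilon(d)}$$
steps, without help from a coordinator.

Part (a) is proved in Appendix B and part (b) in Section 5. Up to a polynomial factor and the constant in the exponent, an unlimited cluster therefore needs as many queries in its busiest task as one machine needs for the whole problem.

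**Corollary 4.5.** Fix $\delta\in(0,1/2)$, and let $n^\delta\le k\le n^{1-\delta}$.

1. For a constant $\alpha<1-1/e$, $T^*$ is polynomial in $n$ if and only if $s\ge k/(\log n)^{O(1)}$.
2. For a constant $\alpha<1-1/e$ and $\log^2n\le s\le k^{1-\delta}$, we have $T^*=n^{\Theta(\log n/\log\log n)}$.
3. For every $c$ there is $\gamma>0$ such that, for large $n$, no algorithm with $s\le k^{1-\delta}$ and $n^c$ queries per task is an $n^{-\gamma}$-approximation.

*Proof.* For constant $\alpha$ we have $d=\Theta(\log n/\log\log n)$, which gives the first two claims. For $\alpha=n^{-\gamma}$ with $\gamma\le\delta^2/2$, we have $\rho\ge n^{\delta^2/2}$, and $d\ge\delta/(2\gamma)$ for large $n$. Then $T^*\ge n^{\delta^3/(80\gamma)-1}$, which exceeds $n^c$ for small $\gamma$. ∎

The polylogarithmic saving in the first claim comes from writing many queries at once. Without that ability, the memory of greedy is optimal up to a constant factor.

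**Theorem 4.6.** Fix $\alpha,\delta\in(0,1)$ and $c\ge1$, and let $k^{1+\delta}\le n\le k^c$. A distributed $\alpha$-approximation with at most $n^c$ queries per task, $k^{1-\delta}$ registers and $k^{1-\delta}$ global queries needs states of $M=\Omega(k\log n)$ bits.

The random tape is not needed for the upper bound in the second claim.

**Theorem 4.7.** Fix $\varepsilon>0$ and let $d_0=\ell/\log\ell$. For all sufficiently large $n$, a single worker with only fresh coin flips, and no random tape, emits a $(1-1/e-\varepsilon)$-approximation using memory $O_\varepsilon(d_0^2)$ and $n^{O_\varepsilon(d_0)}$ steps. For $k=\Omega(n)$, this is $O_\varepsilon(\log n)$ bits and polynomial time.

These two theorems are proved in Appendices B and C.

## 5 Implementing Selection Without Storing the Subset

We prove Theorem 4.4(b). Constants in this section may depend on $\varepsilon$. Since $1/\alpha\le k$ and $r=O(d+1)$, we have

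$$
r\log C=O(\log n),\qquad r=O(\log n/\log\log n).\tag{4}
$$

In particular, $W_j\le nC^r=n^{O(1)}$ fits in $O(1)$ words.

The worker stores none of the sets in Algorithm 1. It keeps a *ledger* containing, for each phase, $\tau_j$, $W_j$, and whether the phase is rich. It regenerates sets by two mutually recursive procedures, which work on batches of at most $b\le k$ points.

**Sampling.** $\mathsf{Sample}(j)$ streams $R_j$. It has queues $0,\dots,j-1$, each of capacity $b$. Queue $i$ holds points $v\in P_{i,j}$ together with $w_i(v)$.

The procedure scans $V$ and puts the points of $P_{0,j}$ into queue $0$. When queue $i$ is full, it calls $\mathsf{Classify}(i)$, described below, on the contents. This determines $w_{i+1}(v)$ for these points. The ledger and the tape then determine which of them lie in $P_{i+1,j}$. Those points move on one at a time, and the next queue is processed whenever it fills. Points that reach level $j$ are streamed. After the scan, the remaining queues are flushed in increasing order.

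If more than $2\mu C^{\,j-i}$ points reach level $i$, the trial is abandoned. Thus exactly the irregular trials are abandoned.

To stream $A_i$, we run $\mathsf{Sample}(i)$. If phase $i$ is not rich, we pass its output in batches through $\mathsf{Classify}(i)$ and keep the points of $G_i$.

**Classifying.** $\mathsf{Classify}(j)$ receives a batch and decides, for each point $v$ in it, whether $v\in G_j$ and whether $v\in B_j$. It uses one base register and one register for each point of the batch.

It streams $A_0,\dots,A_{j-1}$ and $R_j$, whose union is $U_j$. Each streamed point is appended to all these registers, except that $v$ is not appended to its own register. The procedure records which batch points appeared in $S_j$ and which appeared in $U_j$. At the end, each batch point outside $U_j$ is appended to its own register.

The base register now holds $U_j$, and the register of $v$ holds the symmetric difference $U_j\triangle\{v\}$. Querying all of them gives the marginal values in the definitions of $G_j$ and $B_j$.

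$\mathsf{Classify}(j)$ calls $\mathsf{Classify}(i)$ only for $i<j$, so both procedures are correct by induction on $j$.

**Running a trial.** The values $f(S_j)$, $f(U_j)$ and $|A_j|$ are obtained by streaming. The total $W_{j+1}$ is obtained by calling $\mathsf{Classify}(0),\dots,\mathsf{Classify}(j)$ on every single point. So a trial makes $n^{O(1)}$ top-level calls.

**Computational complexity.** At most $r$ calls to $\mathsf{Classify}$ are nested. Each holds $b+1$ registers, one batch, and at most $r$ queues. The memory is therefore at most $c_1r^2b$ for a constant $c_1\ge1$. Take $b=\lfloor s/(c_1r^2)\rfloor$, which is at least $1$ by (4) and $s\ge\log^2n$.

Since $2\mu\le k$ and $C\ge2$, one call to $\mathsf{Classify}(j)$ directly causes at most

$$
\sum_{i'=i}^{j}\Big\lceil\frac{kC^{\,i'-i}}{b}\Big\rceil\le\frac{4k}{b}\,C^{\,j-i}
$$

calls to $\mathsf{Classify}(i)$. The term $i'=i$ accounts for filtering $A_i$, and the other terms account for $\mathsf{Sample}(i')$. Let $K_j$ be the maximum number of calls in the recursion tree of $\mathsf{Classify}(j)$. Then

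$$
\frac{K_j}{C^j}\le1+\frac{4k}{b}\sum_{i<j}\frac{K_i}{C^i},
\qquad\text{so}\qquad
K_j\le C^j\Big(1+\frac{4k}b\Big)^j\le\Big(\frac{5Ck}{b}\Big)^j .
$$

Each call does $n^{O(1)}$ work of its own. We have $k/b\le2c_1r^2\rho/\alpha$ and $1/\alpha\le C$. By (4) and $\rho\le n$, a trial takes at most

$$
n^{O(1)}\,(10c_1C^2r^2)^r\rho^r=n^{O(1)}\rho^{O(d)}
$$

steps.

**Choosing the output.** Let $f_{\max}=\max_vf(\{v\})$. We may assume $f_{\max}>0$. For each $\lambda=i\eta f_{\max}$ with $1\le i\le k/\eta$, run $n^2$ trials on disjoint parts of the tape. Keep the index and ledger of the best regular trial that returns, and stream its set to the output. If there is none, output $\emptyset$.

Since $f_{\max}\le\mathrm{OPT}\le kf_{\max}$, some $\lambda$ lies in $[(1-3\eta)\mathrm{OPT},(1-2\eta)\mathrm{OPT}]$. By Lemma 4.1, each trial with this $\lambda$ is regular and returns with probability at least $1/(2n)-n^{-3}\ge1/(3n)$. With probability at least $1-e^{-n/3}$, the output therefore has ratio at least $(1-e^{-\kappa/k})(1-3\eta)$.

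If $\kappa=(1-\eta)k$, this ratio is at least $(1-1/e-\eta)(1-3\eta)\ge1-1/e-3\eta\ge\alpha+\eta$. If $\kappa=4\alpha k$, it is at least $4\alpha(1-1/e)\cdot\frac58\ge\frac32\alpha$. In both cases the slack absorbs the failure probability. This proves Theorem 4.4(b). ∎

## 6 Discussion

For black-box objectives with $n^\delta\le k\le n^{1-\delta}$, every efficient constant-factor algorithm needs a machine whose memory is within a polylogarithmic factor of the subset size. Adding machines or rounds does not remove this requirement. A restriction such as the pairwise structure used by Böther et al. (2025) is therefore necessary in that range. When $k$ is a constant fraction of $n$, logarithmic space and polynomial time suffice for every monotone submodular objective.

The lower bound does not apply to pairwise functions, which are determined by their values on sets of size at most two. It also does not cover systems that return all $n$ marginal values with respect to a subset stored across the cluster, since that amounts to $n$ global queries. Our polynomial factors are large, and we make no claim of practical efficiency.

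Two questions remain. We do not know whether the entire trade-off in Theorem 4.4(b) can be achieved without a random tape. We also do not know whether the lower bound holds for coverage or facility location functions given by an oracle.

## A Theoretical Analysis of Reweighted Sampling

We prove the three parts of Lemma 4.1.

**Regularity.** Condition on everything before phase $j$. By (1), $|P_{i,j}|$ is a sum of independent indicators with mean at most $\mu C^{\,j-i}+1$. By the Chernoff bound, it exceeds $2\mu C^{\,j-i}$ with probability $e^{-\Omega(\mu)}$. Since $\mu\ge\frac\eta2\log^2n$, a union bound over at most $r^2$ pairs $(i,j)$ proves part 1.

**Quality.** In a regular trial, $|A_j|\le|R_j|\le\eta k$. So the final counter is at most $\kappa+\eta k\le k$, and hence $|S|\le k$.

Every phase gains at least $\tau_j|A_j|$. In a rich phase, the gain is at least $\eta\lambda\ge\eta k\tau_j$. In any other phase, add the points of $G_j$ one at a time. Each point $v$ is added to a subset of $U_j\setminus\{v\}$, so it gains at least $\tau_j$. Therefore

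$$
\lambda-f(S_{j+1})\le\Big(1-\frac{|A_j|}{k}\Big)\big(\lambda-f(S_j)\big),
$$

which gives $\lambda-f(S_{j+1})\le e^{-z_{j+1}/k}\lambda$. Either stopping condition now implies part 2.

**Probability of returning.** Let $\sigma$ be the probability that the trial returns, and suppose that $\sigma<\kappa/(2k)$. Let $Z$ be the final value of the counter, and let $Y=\sum_jy_j(B_j)$, summed over the executed phases.

We first show that $\mathbb EY\le\mathbb EZ$. Condition on everything before phase $j$. For $v\notin S_j$, let $I_v$ indicate the event $f(v\mid U_j\setminus\{v\})\ge\tau_j$. This event is independent of $\xi_j(v)$, so (1) gives

$$
\mathbb E|A_j|\ \ge\ \mathbb E|G_j|\ \ge\sum_{v\notin S_j}\min\{1,y_j(v)\}\,\mathbb EI_v .
$$

If $v\in B_j$, then $v\notin S_j$ and $I_v=1$. Also $v\notin R_j$, so $y_j(v)<1$. The last sum is therefore at least $\mathbb E\,y_j(B_j)$. Summing over phases gives $\mathbb EY\le\mathbb EZ$.

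We have $Z<\kappa$ if the trial fails, $Z\le k$ if it is regular, and $Z\le\kappa+n$ always. Thus $\mathbb EZ\le\kappa+\sigma k+n^{-2}\le3\kappa$. By Markov's inequality, $\Pr[Y>6\kappa]\le1/2$. Since $\sigma<1/2$, there is an outcome in which the trial fails and $Y\le6\kappa$. We show that this is impossible.

*No point is reweighted often.* We have $W_{j+1}=W_j\big(1+(C-1)y_j(B_j)/\mu\big)$ and $C\kappa/\mu\le16\ell/\eta$. Therefore

$$
\log\frac{W_r}{\mu}\le\log\frac n\mu+\frac{6C\kappa}{\mu}\log e\le\frac{150\,\ell}{\eta}.
$$

Suppose $v$ belongs to $\beta(v)\ge1$ of the sets $B_j$. In the last such phase, $w_j(v)=C^{\beta(v)-1}$ and $y_j(v)<1$. So $C^{\beta(v)-1}<W_r/\mu$, and

$$
\beta(v)\le1+150\,d/\eta.\tag{5}
$$

*Optimal points are reweighted often.* Order $S^*$, and let $a(v)$ be the marginal value of $v\in S^*$ with respect to its predecessors. Then $a\ge0$ and $a(S^*)=\mathrm{OPT}$. By submodularity, $a(X)\le f(X)$ for every $X\subseteq S^*$.

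Every point outside $B_j$ has marginal value at most $\tau_j$ with respect to $U_j$. In a phase that is not rich, it follows that

$$
f(S^*\setminus B_j)\le f(U_j)+k\tau_j\le(1+\eta)\lambda\le(1-\eta)\mathrm{OPT}.
$$

Hence $a(S^*\cap B_j)\ge\eta\,\mathrm{OPT}$ in such a phase. A failed trial has $f(S_r)<\lambda$, so fewer than $1/\eta$ of its phases are rich. Summing over the other phases and using (5),

$$
(r-1/\eta)\,\eta\,\mathrm{OPT}\le\sum_{v\in S^*}a(v)\beta(v)\le(1+150\,d/\eta)\,\mathrm{OPT}.\tag{6}
$$

This gives $r\le2/\eta+150d/\eta^2$, contrary to the choice of $r$. Part 3 follows. ∎

## B Theoretical Analysis of Layered Instances

### Proof of Lemma 4.3

Fix the random tape, so that the algorithm is deterministic. All probabilities are over the layers.

**Sets with short descriptions.** For $0\le j\le D-2$, a *description* consists of

- a worker state;
- a list of at most $2m$ pairs, each a position in $\{1,\dots,T\}$ and an answer in $\{0,\dots,hk\}$;
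- a target position in $\{1,\dots,T\}$.

To decode a description, run the worker from the given state with empty registers. Answer the queries at listed positions with the listed answers, and answer all other queries with $f_j$. The described set is the content of the query at the target position, if that query is reached.

Let $\mathcal F_j$ be the family of described sets of size less than $hk$. It is determined by $L_0,\dots,L_j$, and

$$
|\mathcal F_j|\le2^M\big(T(hk+1)+1\big)^{2m}\,T\le2^M\Lambda^{2m+1}.
$$

We define $\mathcal F_{D-1}$ differently. Run the entire distributed algorithm, answering the queries of all tasks with $f_{D-1}$ and the global queries with arbitrary values in $\{0,\dots,hk\}$. Let $\mathcal F_{D-1}$ contain all outputs of size at most $k$ obtained in this way. This family is determined by $L_0,\dots,L_{D-1}$, and it has at most $(hk+1)^g\le\Lambda^m$ members.

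**The good event.** Condition on $L_0,\dots,L_j$. For a fixed set $Q$ with $|Q|\le hk$,

$$
\Pr\big[|Q\cap L_{j+1}|>t\big]\le\binom{hk}{t}p^t\le\pi .
$$

Moreover, $|L_D|$ is binomial with mean at least $2k$, so $\Pr[|L_D|<k]\le e^{-k/4}$. By (3), with probability greater than $1-\alpha/2$,

$$
|L_D|\ge k,\qquad\text{and}\qquad|Q\cap L_{j+1}|\le t\ \text{ for all } j<D \text{ and } Q\in\mathcal F_j.\tag{7}
$$

Assume (7) from now on. The families cover every possible worker state. The argument below therefore applies to all tasks at once, even though their starting states may depend on $f$.

**Each level multiplies the cost.** Consider any task of the actual execution, and let $N_j$ be its number of $j$-deep queries. We claim that

$$
N_{j+1}\le\frac qm\,N_j\qquad(0\le j\le D-2).\tag{8}
$$

Cut the task into segments immediately after its $m$-th, $2m$-th, and so on, $j$-deep query has been answered. Each segment has at most $m$ queries that are $j$-deep. There are $\lfloor N_j/m\rfloor$ segments after the first.

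In each segment after the first, call the first query of each register *inherited*. A segment has at most $q$ inherited queries. Every other query is written entirely within its segment, because registers start empty and are emptied when queried.

For a given segment, take its starting state, and list the positions within the segment and the true answers of all its inherited or $j$-deep queries. The list has at most $q+m\le2m$ entries. By induction over the steps, decoding reproduces the states of the segment and the contents of all queries that are not inherited. Indeed, a listed query receives its true answer. An unlisted query has its true contents and is not $j$-deep, so it receives its true answer by (2).

Thus every query that is not inherited either has size at least $hk$ or belongs to $\mathcal F_j$. By (7), it is not $(j+1)$-deep. So only inherited queries can be $(j+1)$-deep, which proves (8).

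**The output.** By (8) and (3), $N_{D-1}\le T(q/m)^{D-1}<1$. No task makes a $(D-1)$-deep query, so by (2) every task behaves exactly as it would with oracle $f_{D-1}$. The output $S$ therefore belongs to $\mathcal F_{D-1}$, and (7) gives $|S\cap L_D|\le t$. Hence

$$
f(S)\le k+h(D+1)t\le2k.
$$

Any $k$ points of $L_D$ have value $hk$. So $f(S)/\mathrm{OPT}\le2/h\le\alpha/2$ whenever (7) holds, and the ratio is at most $1$ otherwise.

The expected ratio over the layers is thus less than $\alpha$ for every tape. Averaging over the tape, some fixed choice of layers has $\mathbb Ef(S)<\alpha\,\mathrm{OPT}$. ∎

### Proof of Theorem 4.4(a)

If $d<20$, then $\rho^{d/20}\le n$. The same holds if $\rho<\log^8n$, because $d\le2\log n/\log\log n$. In these cases the claim follows from $T^*\ge1$.

Assume now that $d\ge20$ and $\rho\ge\log^8n$. Suppose that an $\alpha$-approximation makes at most $T<\rho^{d/20}$ queries per task. We apply Lemma 4.3 with

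$$
D=\lfloor d/4\rfloor,\qquad p=\frac{t}{2ehk},\qquad q=g=s,\qquad M=s\omega,\qquad m=\lceil\sqrt\rho\,\rceil\,s .
$$

We have $h\le5/\alpha$, $D+1\le\ell$ and $\alpha k\ge\log^8n$. It follows that

$$
t\ge\frac{k}{2h(D+1)}\ge\frac{\alpha k}{10\ell}.
$$

The values of $f$ are at most $hk\le5n^2$, so they fit in a word.

Since $\ell\ge d\ge20$, we have $1/p\le4eh^2\ell\le272\,\ell/\alpha^2\le(\ell/\alpha)^3$. Hence

$$
p^{-D}\le2^{3\ell/4}\le2^{\ell-3}=\frac n{2k},
$$

which is the condition $np^D\ge 2k$.

Next, $D-1\ge d/8$, so $(m/q)^{D-1}\ge\rho^{d/16}>T$. This is the first condition in (3).

Finally, $\pi=2^{-t}$ and $\log\Lambda=O(\log^2n)$. Therefore

$$
\log\big(D\,2^M\Lambda^{2m+1}\big)=O\big(s\sqrt\rho\,\log^2n\big),\qquad\text{while}\qquad t\ge\frac{\rho s}{10\ell}=\Omega\big(s\sqrt\rho\,\log^3n\big).
$$

For large $n$, the left side of the second condition in (3) is at most $e^{-k/4}+2^{-t/2}<1/(2n)\le\alpha/2$. Lemma 4.3 now gives a contradiction. ∎

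### Proof of Theorem 4.6

Apply Lemma 4.3 with

$$
T=\lceil n^c\rceil,\quad q=g=\lfloor k^{1-\delta}\rfloor,\quad m=\lceil k^{1-\delta/2}\rceil,\quad D=\lceil2c^2/\delta\rceil+2,\quad p=(2k/n)^{1/D}.
$$

For large $k$, we have $(m/q)^{D-1}\ge k^{c^2+\delta/2}>T$. The numbers $h$ and $D$ are constants, so $t=\Theta(k)$. Since $p\le2k^{-\delta/D}$, we get $\pi\le2^{-c'k\log k}$ for a constant $c'>0$. Also $\Lambda^{2m+1}=2^{o(k)}$.

If $M\le\frac12c'k\log k$, then (3) holds for large $k$, and the algorithm is not an $\alpha$-approximation. Hence $M=\Omega(k\log k)=\Omega(k\log n)$. ∎

## C Removing the Random Tape

We prove Theorem 4.7. If $k\le\log n$, run greedy, whose $O(\log n)$ words are within the memory bound. Otherwise we replace the samples in Algorithm 1 by their distributions. Following the random shifting idea of Saks and Zhou (1999), we perturb the thresholds so that repeated estimates lead to the same decisions.

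Let $\eta$ be the reciprocal of an integer that is large in terms of $\varepsilon$. Put $\mu=\eta k/2$, $C=\lceil\ell\rceil$ and $r=\lceil150(d_0+1)/\eta^2\rceil$.

For $x\in[0,1]^V$, let $R(x)$ contain each $v$ independently with probability $x(v)$, and let $F(x)=\mathbb Ef(R(x))$. Write $x\oplus x'$ for the coordinatewise operation $1-(1-x)(1-x')$, which corresponds to the union of independent samples.

**The fractional process.** Run the following for each $\lambda=i\eta f_{\max}$ with $1\le i\le k/\eta$. Start with $x_0=0$, $\varphi_0=0$, $z_0=0$ and unit weights. For $j=0,\dots,r-1$:

1. Define $y_j$ as in Algorithm 1. Let $u_j=x_j\oplus\min\{1,y_j\}$ and $m_j(v)=\mathbb Ef(v\mid R(u_j))$.
2. Choose $k\tau_j$ uniformly among $n^3$ equally spaced points of $[\lambda-\varphi_j+\eta\lambda,\ \lambda-\varphi_j+2\eta\lambda]$. Let $B_j=\{v:m_j(v)\ge\tau_j\}$.
3. Compute an estimate $\psi_j$ of $F(u_j)$. If $\psi_j-\varphi_j\ge3\eta\lambda$, the phase is rich and $\Delta_j=\min\{1,y_j\}$. Otherwise $\Delta_j$ is $\min\{1,y_j\}$ on $B_j$ and zero elsewhere.
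4. Set $x_{j+1}=x_j\oplus\Delta_j$ and $z_{j+1}=z_j+\Delta_j(V)$. Multiply the weights on $B_j$ by $C$.
5. Compute an estimate $\varphi_{j+1}$ of $F(x_{j+1})$. Stop if $\varphi_{j+1}\ge\lambda$ or $z_{j+1}\ge(1-2\eta)k$.

For now, assume that all estimates have error at most $\eta^2f_{\max}\le\eta\lambda$. Then $\tau_j>0$ and

$$
\lambda-F(x_j)\le k\tau_j\le\lambda-F(x_j)+3\eta\lambda .
$$

A point with $y_j(v)\ge1$ has $m_j(v)=0$. So $y_j<1$ on $B_j$, and $y_j(B_j)\le\Delta_j(V)$.

**Quality.** A rich phase increases $F$ by at least $\eta\lambda$. In any other phase, add the points of $R(\Delta_j)$ one at a time. The set to which $v$ is added is stochastically contained in $R(u_j)$. By submodularity, $F$ increases by at least $\sum_v\Delta_j(v)m_j(v)\ge\tau_j\Delta_j(V)$.

In both cases the gain is at least $\Delta_j(V)(\lambda-F(x_j))/k$. As in Appendix A, a run that stops has

$$
F(x)\ge(1-e^{-(1-2\eta)})\lambda,\qquad x(V)\le(1-\eta)k .
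$$

**Stopping.** Some $\lambda$ lies in $[(1-10\eta)\mathrm{OPT},(1-9\eta)\mathrm{OPT}]$. Suppose its run does not stop. Then $\sum_jy_j(B_j)\le k$, so $W_r\le ne^{4\ell/\eta}$, and (5) holds with $d_0$ in place of $d$.

Since $F(x_r)\le(1+\eta)\lambda$, at most $1+1/\eta$ phases are rich. In every other phase, $F(u_j)\le F(x_j)+5\eta\lambda$, so

$$
f(S^*\setminus B_j)\le F(u_j)+k\tau_j\le(1+8\eta)\lambda\le(1-\eta)\mathrm{OPT}.
$$

The argument for (6) gives $r\le1+2/\eta+150d_0/\eta^2$, a contradiction.

**Implementation.** The ledger again stores $\tau_j$, $W_j$ and the rich flags. The possible values of $\tau_j$ are at least $\theta=\eta^2f_{\max}/n^4$ apart, and the numbers $m_j(v)$ are fixed before $\tau_j$ is drawn. With probability at least $1-n^{-2}$, we therefore have $|m_j(v)-\tau_j|\ge\theta/2$ for all $v$. This holds in all phases of all runs with probability $1-o(1)$.

To test whether $v\in B_j$, average $n^{O(1)}$ fresh samples of $f(v\mid R(u_j))$ and compare the average with $\tau_j$. The samples lie in $[0,f_{\max}]$, so Hoeffding's inequality makes the error probability at most $2^{-n}$.

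To write one sample of $R(u_j)$ into two registers, scan the points $v'$. For each, recursively test membership in $B_0,\dots,B_{j-1}$. These tests and the ledger determine $\Delta_0(v'),\dots,\Delta_{j-1}(v')$ and $y_j(v')$. Flip fresh coins with the corresponding biases to decide whether to append $v'$. A rational bias is realized by rejection sampling, cut off at failure probability $2^{-n}$.

The estimates $\varphi_j$ and $\psi_j$ are obtained from $n^{O(1)}$ samples in the same way. The values $W_{j+1}$ and $z_{j+1}$ are obtained by a scan with membership tests.

The recursion has depth at most $r$ and branching $n^{O(1)}$, and it uses $O_\varepsilon(r)$ words per level. It therefore takes $n^{O_\varepsilon(d_0)}$ steps and $O_\varepsilon(d_0^2)$ words. By a union bound, all tests and estimates are correct with probability $1-o(1)$.

**Output.** Among the runs that stop, keep the ledger with the largest final estimate. Its vector $x$ satisfies $F(x)\ge(1-1/e-O(\eta))\mathrm{OPT}$. Emit one sample of $R(x)$, stopping after $k$ points.

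The omitted points can be split into groups of at most $k$, each of value at most $\mathrm{OPT}$. The size $|R(x)|$ has mean at most $(1-\eta)k$ and variance at most $k$. By Chebyshev's inequality, the expected loss is at most

$$
\mathrm{OPT}\sum_{i\ge1}\Pr\big[|R(x)|>ik\big]\le\mathrm{OPT}\sum_{i\ge1}\frac{k}{(i\eta k)^2}=o(\mathrm{OPT}),
$$

since $k>\log n$. Taking $\eta$ small enough completes the proof. ∎
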